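# The learning coefficient of deep brickwork quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In several classical deep networks, singularities keep the learning coefficient bounded when redundant layers are added. We show that this fails for universal brickwork quantum circuits, and we compute how much their singularities save. Consider $R$ arbitrary two-qubit gates in $T$ layers on a chain of $N$ qubits, with a smooth positive prior. Suppose that the input state has full rank and a commutative stabilizer algebra, which covers generic inputs and process tomography. If $T\to\infty$ and $\log T=o(N)$, then the learning coefficient at every true state of depth $o(T/\log T)$ is
$$\lambda=\Big(\frac92\log\frac{3+\sqrt{13}}2+o(1)\Big)\frac{R}{\log T},$$
and the same expression is a lower bound at every realizable true state. We prove this for every local dimension, with explicit bounds at finite size. We also determine the smallest learning coefficient up to constant factors at all depths, both for these inputs and for depolarized pure inputs. The proof combines jet schemes with the commutator filtration of the algebra of local operators.

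## I. Introduction

A statistical model is singular when its Fisher information degenerates or its parameter is not identifiable. Watanabe's singular learning theory [1, 2] shows that the Bayesian generalization error of a realizable analytic model is $\lambda/n+o(1/n)$ after $n$ observations. The *learning coefficient* $\lambda$ is a real log canonical threshold. It is half the number of parameters in a regular model and can be far smaller in a singular one.

This gives one explanation of why very deep networks generalize. For deep ReLU networks, the coefficient of $\log n$ in the free energy has a bound independent of the number of redundant layers [3]. The learning coefficients of deep linear networks also stay bounded with depth [4].

Yano, Maeda and Yamamoto [5] brought singular learning theory to quantum state estimation, expecting singular quantum models to be similarly useful. They expanded the quantum generalization loss in terms of $\lambda$ and related quantities, computed $\lambda$ for one-qubit examples, and named process tomography as a further direction. The theory has since been applied to optical source discrimination [6]. The motivating question remains: how much do singularities help a deep quantum model with many qubits?

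Existing results on circuits address other quantities. The rank of the Fisher information at generic parameters is studied in the theories of overparametrization [7] and exact circuit complexity [8], but it does not control the singular parameters. Spectral gaps of random circuits [9, 10] describe convergence as the depth grows, whereas $\lambda$ describes arbitrarily small balls at a fixed depth. The closest mathematical results are those of Glazer and Hendel [11], who show that convolution improves singularities, and the small ball estimates for word maps of Avni, Glazer and Larsen [12]. They do not give the exponent for local circuits.

We answer the question for the standard universal architecture, the one-dimensional brickwork circuit. After one-qubit gates are merged, a circuit with $R$ gates on $N$ qubits has $P=9R+3N$ parameters. For generic inputs, shallow true states, and large subexponential depth $T$, we prove
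$$\lambda\sim\frac P2\cdot\frac1{\log_\Gamma T},\qquad \Gamma=\frac{3+\sqrt{13}}2 .$$
No other true state gives an asymptotically smaller value. Thus singularities save a logarithmic factor and no more. The number $\Gamma$ is the growth rate of the span of nested commutators of nearest-neighbor interactions.

The main work is the lower bound, which must cover all singular parameters without losing a constant factor or a power of $N$. We use Mustaţă's jet formula [13] in place of an explicit resolution of singularities. Our main inequality says that a variety nearly invariant under two consecutive layers must be large. It is modeled on the commutator estimates of Tao and Wright [14] for two vector fields, and it uses Tanaka's idea of the symbol algebra of a distribution [15]. Our layers have many generators, and we handle them with Borel's fixed point theorem and Schur's lemma. The upper bound is a ball-box estimate in the sense of [16]. The argument for pure inputs is a jet version of the blockwise rank increase in [8].

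Section II fixes the setting, and Section III states the results. Section IV gives examples, and Section V lists open questions. Appendices A and B contain the background and tools, and Appendix C completes the proofs.

## II. Preliminaries

### A. Bayesian state estimation and the learning coefficient

We use the setting of [5]. Let $\sigma(\theta)$ be a model with prior $\pi$, and let $\rho=\sigma(\theta^*)$ be a realizable true state. Each of $n$ copies is measured with a fixed tomographically complete POVM $\{\Pi_x\}$ having finitely many nonzero effects. Put $p(x|\theta)=\operatorname{Tr}\Pi_x\sigma(\theta)$. The Bayesian mean $\sigma_B$ is the posterior average of $\sigma(\theta)$, and the quantum generalization loss is $G_n^Q=-\operatorname{Tr}\rho\log\sigma_B$.

Let $K(\theta)=\mathrm{KL}(p(\cdot|\theta^*)\|p(\cdot|\theta))$ and $K^Q(\theta)=D(\rho\|\sigma(\theta))$. The largest pole of $w\mapsto\int K^w\,d\pi$ is $-\lambda(\rho)$. In our models both losses are comparable to $\|\sigma(\theta)-\rho\|^2$, where $\|\cdot\|$ is the Hilbert–Schmidt norm (Appendix A). Hence they have the same threshold, and
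$$\pi\{\theta:\|\sigma(\theta)-\rho\|\le\varepsilon\}=\varepsilon^{2\lambda(\rho)+o(1)}\qquad(\varepsilon\to0).\tag{1}$$

### B. Brickwork models

Let $\mathcal H=(\mathbb C^q)^{\otimes N}$, with $q\ge2$ and $N\ge3$. Bond $b\in\{1,\dots,N-1\}$ joins sites $b$ and $b+1$. The layer $\theta_t$ consists of one gate from $SU(q^2)$ on each bond $b\equiv t\pmod 2$. A circuit of depth $T\ge2$ has $R=\lceil T(N-1)/2\rceil$ gates. The prior has a smooth positive density with respect to Haar measure on $\Theta=SU(q^2)^R$.

The input $\rho_0$ is a known full-rank state on $\mathcal H\otimes\mathcal H'$, where $\mathcal H'$ is a finite-dimensional reference system, possibly trivial. Operators on $\mathcal H$ act as the identity on $\mathcal H'$. The model is
$$\sigma(\theta)=U(\theta)\rho_0U(\theta)^{-1},\qquad U(\theta)=\theta_T\cdots\theta_1 .$$
A true state *has depth $T_0$* if it is realized with every layer after the $T_0$-th equal to the identity. In particular, $\rho_0$ has depth $0$.

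We consider two kinds of input.

**Assumption G.** The stabilizer algebra $\mathfrak s=\{A\in\mathfrak{sl}(\mathcal H):[A,\rho_0]=0\}$ is commutative.

**Assumption P.** The reference is trivial and $\rho_0=(1-\eta)\psi_0\psi_0^\dagger+\eta\,\mathbb 1/q^N$, for a unit vector $\psi_0$ and $0<\eta<1$.

Assumption G holds for every input with simple spectrum, hence for almost every input. Throughout, logarithms without a base are natural, and
$$r=q^2-1,\qquad \Gamma=\frac{r+\sqrt{r^2+4}}2 .$$

## III. Main results

### A. Sharp asymptotics of the learning coefficient

**Theorem III.1.** *Fix $q$ and suppose that Assumption G holds. Let $T\to\infty$ with $\log T=o(N)$. Then, uniformly over inputs and realizable true states,*
$$\lambda(\rho)\ge(1-o(1))\,\frac{r^2\log\Gamma}{2}\,\frac{R}{\log T}.$$
*If $\rho$ has depth $T_0=o(T/\log T)$, then*
$$\lambda(\rho)=(1+o(1))\,\frac{r^2\log\Gamma}{2}\,\frac{R}{\log T}.$$

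This follows from two bounds that hold at finite size.

**Theorem III.2.**

1. *Under Assumption G, for every realizable $\rho$ and every integer $1\le\ell<N$,*
$$2\lambda(\rho)\ge\Big(1-(q/r)^{\ell+1}\Big)\frac{r^2(T-1)(N-\ell)}{2\ell+T\,\Gamma^{1-\ell}}.\tag{2}$$
2. *For every full-rank input, every $\rho$ of depth $T_0$, and every integer $\ell\ge1$,*
$$2\lambda(\rho)\le\frac{r^2R+3N\Gamma^\ell}{\ell}+q^4N(T_0+2).\tag{3}$$

*Proof sketch.* For (3), place each gate within $\varepsilon^{1/\ell}$ of a product of one-site unitaries. This costs a factor $\varepsilon^{r^2/\ell}$ per gate. Commutators of $\ell$ or more interactions are then invisible at precision $\varepsilon$, and the shorter ones span $O(N\Gamma^\ell)$ dimensions.

For (2), take a family of circuits over $\mathbb C[z]/(z^k)$ that prepare $\rho$. If its codimension is small, then at some time its intermediate states form a small variety that is nearly invariant under both neighboring layers. Taking commutators shows that such a variety must be large. The full proofs are in Appendices C.1 and C.2. ∎

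### B. All depths and pure inputs

**Theorem III.3.** *Put $d=q^{2N}$ under Assumption G and $d=q^N$ under Assumption P. There are $c,C>0$, depending only on $q$, such that for all $N\ge3$, all $T\ge2$ and every realizable $\rho$,*
$$\lambda(\rho)\ge c\min\Big\{d,\frac{NT}{\log T}\Big\},\qquad \lambda(\rho_0)\le C\min\Big\{d,\frac{NT}{\log T}\Big\}.$$

The proof is in Appendices C.3 and C.4. Even when the true circuit is the identity, redundant layers raise the learning coefficient until it has the order of that of unstructured tomography.

### C. Generalization loss

**Corollary III.4.** *Fix a brickwork model and a realizable $\rho$. As $n\to\infty$,*
$$\frac{\lambda(\rho)}n+o\Big(\frac1n\Big)\le\mathbb E[G_n^Q]+\operatorname{Tr}\rho\log\rho\le\frac{C_\Pi\lambda(\rho)}n+o\Big(\frac1n\Big),$$
*where $C_\Pi$ depends on the POVM and $\rho_0$ but not on $T$.*

This is a direct consequence of Watanabe's formula (Appendix A). Our lower bounds therefore apply to the loss of [5] for every measurement of the kind fixed above. The limit $n\to\infty$ is taken first, and we do not estimate how large $n$ must be.

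## IV. Concrete examples

**Example IV.1 (qubits).** For $q=2$, Theorem III.1 gives $\lambda\approx2.69\,NT/\log T$. For a finite instance, take $N=1000$, $T=10^4$ and an input satisfying Assumption G. Using $\ell=9$ in (2) and $\ell=6$ in (3) gives
$$2.3\times10^6\le\lambda(\rho_0)\le4.1\times10^6 .$$
A regular model with $9R+3N$ parameters would have $\lambda\approx2.2\times10^7$.

**Example IV.2 (process tomography and supervised learning).** Let $\rho_0$ be a depolarized maximally entangled state. Then $\mathfrak s=0$, and $\sigma(\theta)$ is a noisy Choi state of the circuit. By (1), $2\lambda(\rho_0)$ is the exponent of the probability that a Haar random brickwork circuit is $\varepsilon$-close to the identity, up to phase.

Alternatively, feed the circuit uniformly random depolarized computational basis states, and record their labels in $\mathcal H'$. Then $\mathfrak s$ is diagonal, so Assumption G again holds.

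**Example IV.3 (plateaus at large local dimension).** Fix $\ell\ge2$, and let $q,N\to\infty$ with $r^{\ell-2}\ll T\ll r^{\ell-1}$. Under Assumption G, the bounds (2) and (3) agree asymptotically and give $2\lambda(\rho_0)\sim r^2R/\ell$. The fraction of parameters that count takes the successive values $1/2,1/3,1/4,\dots$

**Example IV.4 (pure product inputs have a smaller constant).** Suppose that Assumption P holds with a product vector $\psi_0$. Apply Lemma C.1 to the first $T$ or $T-1$ layers, whichever number is odd, and keep any last layer $\varepsilon$-close to the identity. Require the gates of $W$ on bonds divisible by $\ell$ to be $\varepsilon$-close to products of one-site unitaries. Then $W\psi_0$ is $O(\varepsilon)$-close to a product over blocks of at most $\ell$ sites, so
$$2\lambda(\rho_0)\le \frac{r^2N(T+3)}{2\ell}+2q^\ell\lceil N/\ell\rceil+q^4N .$$
Take $\ell=\lceil\log_q(T/\log T)\rceil$. In the regime of Theorem III.1, this gives an upper bound with $\log q$ in place of $\log\Gamma$. Since $q<\Gamma$, Assumption G cannot be dropped from that theorem.

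## V. Conclusion and open questions

For generic inputs and for process tomography, we have found the leading term of the smallest learning coefficient of a deep brickwork circuit of subexponential depth. It grows almost linearly with the number of gates. Choosing the depth therefore remains a real model selection problem for these singular models.

Several questions remain. For pure inputs we have determined the order of $\lambda(\rho_0)$ but not its constant. The sharp argument uses the fact that two consecutive layers contain every bond, so higher-dimensional lattices need a further idea. The multiplicity of the pole, the singular fluctuation, and the sample size at which the asymptotic regime begins are also left open.

## References

1. S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press (2009).
2. S. Watanabe, *Mathematical Theory of Bayesian Statistics*, Chapman and Hall/CRC (2018).
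3. S. Nagayasu and S. Watanabe, Bayesian free energy of deep ReLU neural network in overparametrized cases, arXiv:2303.15739.
4. M. Aoyagi, Consideration on the learning efficiency of multiple-layered neural networks with linear units, Neural Networks **172**, 106132 (2024).
5. H. Yano, Y. Maeda and N. Yamamoto, Statistical inference for quantum singular models, arXiv:2411.16396.
6. N. Kariya, Singular asymptotics of SPADE in quantum source discrimination, arXiv:2605.14432.
7. M. Larocca, N. Ju, D. García-Martín, P. J. Coles and M. Cerezo, Theory of overparametrization in quantum neural networks, Nat. Comput. Sci. **3**, 542 (2023).
8. J. Haferkamp, P. Faist, N. B. T. Kothakonda, J. Eisert and N. Yunger Halpern, Linear growth of quantum circuit complexity, Nat. Phys. **18**, 528 (2022).
9. C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan, Incompressibility and spectral gaps of random circuits, arXiv:2406.07478.
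10. T. Baer and J. Haah, Random unitary circuits with constant spectral gap, arXiv:2607.20919.
11. I. Glazer and Y. I. Hendel, On singularity properties of convolutions of algebraic morphisms: the general case, J. London Math. Soc. **103** (2021).
12. N. Avni, I. Glazer and M. Larsen, Fourier and small ball estimates for word maps on unitary groups, arXiv:2402.11108.
13. M. Mustaţă, Singularities of pairs via jet schemes, J. Amer. Math. Soc. **15**, 599 (2002).
14. T. Tao and J. Wright, $L^p$ improving bounds for averages along curves, J. Amer. Math. Soc. **16**, 605 (2003).
15. N. Tanaka, On differential systems, graded Lie algebras and pseudo-groups, J. Math. Kyoto Univ. **10**, 1 (1970).
16. A. Nagel, E. M. Stein and S. Wainger, Balls and metrics defined by vector fields I, Acta Math. **155**, 103 (1985).
17. M. Saito, On real log canonical thresholds, arXiv:0707.2308.
18. A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer (1991).

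## Appendix A. Fundamental conditions

Let $\mu>0$ be the least eigenvalue of $\rho_0$. Every $\sigma(\theta)$, and hence $\sigma_B$, is at least $\mu\mathbb 1$. For any state $\sigma\ge\mu\mathbb 1$,
$$c_\Pi\|\rho-\sigma\|^2\le\mathrm{KL}(\operatorname{Tr}\Pi_\cdot\rho\,\|\operatorname{Tr}\Pi_\cdot\sigma)\le D(\rho\|\sigma)\le\operatorname{Tr}(\rho-\sigma)^2\sigma^{-1}\le\mu^{-1}\|\rho-\sigma\|^2 .\tag{A1}$$
The first inequality follows from Pinsker's inequality and tomographic completeness. The second is data processing. The third follows from $D(\rho\|\sigma)\le\log\operatorname{Tr}\rho^2\sigma^{-1}$. The volume characterization of the threshold [1] now gives (1), in which we may take $\pi$ to be Haar measure.

The parameter manifold is compact and real analytic. The probabilities $p(x|\theta)$ are analytic and bounded below, and the model is realizable. Watanabe's formula [2, Theorem 15] therefore gives
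$$\mathbb E\,\mathrm{KL}(\operatorname{Tr}\Pi_\cdot\rho\,\|\operatorname{Tr}\Pi_\cdot\sigma_B)=\lambda(\rho)/n+o(1/n).$$
Together with (A1), this proves Corollary III.4 with $C_\Pi=1/(\mu c_\Pi)$.

## Appendix B. Mathematical tools

Dimensions of varieties and modules are taken over $\mathbb C$. A *general* point of an irreducible variety is any point of a suitable dense Zariski open subset.

### B.1. Jets and thresholds

Let $X=SL(q^2,\mathbb C)^R$, so that $\Theta$ is its compact real form. The formula for $\sigma$ defines a regular map on $X$. Let $Y$ be its scheme-theoretic fiber over $\rho$.

For $k\ge1$ put $\mathcal O=\mathbb C[z]/(z^k)$. The set $X(\mathcal O)$ of circuits with entries in $\mathcal O$ is a smooth irreducible variety of dimension $k\dim X$. Its subset $Y(\mathcal O)$ is defined by $\sigma(\theta)=\rho$ modulo $z^k$.

**Proposition B.1.** *Let $X^\circ\subset X$ be a Zariski open set containing $\Theta$, and let $\Lambda>0$. Suppose that, for every $k$, each irreducible closed $Z\subset Y(\mathcal O)$ whose general point reduces modulo $z$ into $X^\circ$ has codimension at least $k\Lambda$ in $X(\mathcal O)$. Then $2\lambda(\rho)\ge\Lambda$.*

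*Proof.* Mustaţă's theorem [13] states that the log canonical threshold of a proper closed subscheme of a smooth complex variety is the infimum, over $k$, of $1/k$ times the codimension of its $\mathcal O$-points. Hence $\operatorname{lct}(X^\circ,Y\cap X^\circ)\ge\Lambda$.

The ideal of $Y$ is generated by the functions $\operatorname{Tr}H(\sigma(\theta)-\rho)$ with $H$ Hermitian, so it is defined over $\mathbb R$. Take a log resolution over $\mathbb R$. For each of its divisors, form the ratio of one plus the order of the Jacobian to the order of the ideal. The complex threshold is the least ratio among divisors lying over points of $X^\circ$. The number $2\lambda(\rho)$ is the least ratio among those of them that have real points (see [17]), so it is at least as large. ∎

### B.2. The commutator filtration

For nonempty $S\subset\{1,\dots,N\}$, let $\mathfrak g_S$ be spanned by tensor products that are traceless at each site of $S$ and the identity elsewhere. Then
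$$\mathfrak g:=\mathfrak{sl}(\mathcal H)=\bigoplus_S\mathfrak g_S,\qquad\dim\mathfrak g_S=r^{|S|}.$$
The sum is orthogonal and is preserved by $SU(q)^N$. The interaction space $V_b=\mathfrak g_{\{b,b+1\}}$ is an irreducible representation of this group, of dimension $r^2$.

Define
$$m_b(S)=\begin{cases}1&\text{if }\min S\le b<\max S\text{ and }b\in S,\\2&\text{if }\min S\le b<\max S\text{ and }b\notin S,\\0&\text{otherwise.}\end{cases}$$
Put $|m(S)|=\sum_bm_b(S)$ and $\mathfrak g_{\le\ell}=\bigoplus_{|m(S)|\le\ell}\mathfrak g_S$. The vector $m(S)$ determines $S$ when $|S|\ge2$.

Given weights $v_1\ge\dots\ge v_{N-1}>0$, put $v(S)=\sum_bv_bm_b(S)$ and $F_a=\bigoplus_{v(S)\le a}\mathfrak g_S$. Define $F_{<a}$ similarly.

**Lemma B.2.**

1. *For $|S|\ge2$, there is an iterated commutator with $m_b(S)$ arguments in $V_b$ for each $b$ that takes values in $\mathfrak g_S\oplus F_{<v(S)}$. Its $\mathfrak g_S$-component is an $SU(q)^N$-equivariant surjection*
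$$\mu_S:\bigotimes_bV_b^{\otimes m_b(S)}\to\mathfrak g_S .$$
2. *$[F_a,F_{a'}]\subset F_{a+a'}$ for all $a,a'\ge0$.*

*Proof.* A commutator of $V_b$ with $\mathfrak g_S$ vanishes unless $S$ meets the bond. If $S$ contains exactly one endpoint, the commutator adds the other to the support. If $S$ contains both, each component loses at most one of them, because a commutator on the two sites is traceless.

Adding or removing site $b$ while $b+1\in S$ changes $v(S)$ by $\pm v_b$. Adding or removing $b+1$ while $b\in S$ changes it by $\pm v_b$ or $\pm v_{b+1}$. Since $v_{b+1}\le v_b$,
$$[V_b,F_a]\subset F_{a+v_b}.\tag{B1}$$

We prove (1) by induction on $|m(S)|$. If $|m(S)|=1$, take the identity map. Otherwise let $b=\max S-1$. Put $S^-=S\setminus\{b+1\}$ if $b\in S$, and $S^-=S\cup\{b\}$ if $b\notin S$. In both cases $m(S)$ is $m(S^-)$ with its $b$-th entry increased by one.

In the first case, $[A\otimes\mathbb 1,A'\otimes B']=[A,A']\otimes B'$ on the bond, so $[\mathfrak g_{S^-},V_b]=\mathfrak g_S$. In the second case, the component of $[A\otimes B,A'\otimes B']$ that is trivial at site $b$ is
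$$q^{-1}\operatorname{Tr}(AA')\,\mathbb 1\otimes[B,B'].$$
These components span $\mathfrak g_S$. The other components have support $S^-$ or $S^-\setminus\{b+1\}$, both of smaller weight. Taking the commutator of the expression for $S^-$ with $V_b$ proves (1), since (B1) controls its lower terms.

For (2), let $F'_c=\{A:[A,F_a]\subset F_{a+c}\text{ for all }a\}$. The Jacobi identity gives $[F'_c,F'_{c'}]\subset F'_{c+c'}$. One-site operators lie in $F'_0$, and $V_b\subset F'_{v_b}$ by (B1). Part (1) and induction on $v(S)$ give $\mathfrak g_S\subset F'_{v(S)}$. ∎

We next count dimensions. Let $a_j$ be the sum of $r^{|S|}$ over finite $S\subset\mathbb Z$ with $\min S=1$ and $|m(S)|=j\ge1$. A gap of $i$ empty sites followed by an occupied site adds $2i+1$ to $|m(S)|$. Hence
$$\sum_{j\ge1}a_jy^j=r\sum_{i\ge1}\Big(\frac{ry}{1-y^2}\Big)^i=\frac{r^2y}{1-ry-y^2}.$$
Put $a_0=0$. Since $\Gamma=r+1/\Gamma$, the resulting recursion gives $a_j+a_{j-1}/\Gamma=r^2\Gamma^{j-1}$. With $A_\ell=\sum_{j\le\ell}a_j$, we obtain
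$$a_j\le r^2\Gamma^{j-1},\qquad A_\ell\ge r^2\Gamma^{\ell-1}\ge r^{\ell+1}.\tag{B2}$$

On the chain, define
$$g_\ell=\sum_{1\le|m(S)|\le\ell}r^{|S|},\qquad\tau_\ell=\max_b\sum_{1\le|m(S)|\le\ell}m_b(S)\,r^{|S|},\qquad\kappa_\ell=\max_{U\text{ unitary}}\dim(\mathfrak g_{\le\ell}\cap U\mathfrak sU^{-1}).$$

**Lemma B.3.** *For $1\le\ell<N$ we have $g_\ell\ge(N-\ell)A_\ell$ and $\tau_\ell\le\ell A_\ell$. Under Assumption G we also have $\kappa_\ell\le(N-\ell)q^{\ell+1}$.*

*Proof.* A set with $|m(S)|\le\ell$ lies in an interval of $\ell+1$ sites, so at least $N-\ell$ of its translates fit in the chain. The sum of $m_b$ over all its translates is at most $\ell$. This proves the first two bounds.

The algebra $U\mathfrak sU^{-1}$ is commutative and closed under adjoints. It is therefore diagonal in some orthonormal basis $(e_i)$ of $\mathcal H$. Let $\Delta$ and $P$ be the orthogonal projections onto the diagonal operators and onto $\mathfrak g_{\le\ell}$. The intersection of their ranges has dimension at most
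$$\operatorname{Tr}(\Delta P)=\sum_i\|P(e_ie_i^\dagger)\|^2 .$$
We have $P\le\sum_IP_I$, where $I$ runs over the $N-\ell$ intervals of $\ell+1$ sites and $P_I$ projects onto operators supported in $I$. Now $P_I(e_ie_i^\dagger)$ is a reduced state tensored with $\mathbb 1/q^{N-\ell-1}$, so its squared norm is at most $q^{\ell+1-N}$. Summing over $i$ and $I$ proves the last bound. ∎

### B.3. Two lemmas over $\mathcal O$

The first lemma is the source of the sharp constant. Its subspaces need not be $\mathcal O$-submodules or have any symmetry.

**Lemma B.4.** *Let $E_1,\dots,E_j$ be irreducible unitary representations of a compact group, and let $\mu:E_1\otimes\dots\otimes E_j\to W$ be an equivariant surjection, extended $\mathcal O$-multilinearly. For complex subspaces $\mathcal D_i\subset E_i\otimes\mathcal O$, the complex span $\mathcal W$ of $\mu(\mathcal D_1,\dots,\mathcal D_j)$ satisfies*
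$$\operatorname{codim}_{W\otimes\mathcal O}\mathcal W\le\dim W\sum_i\frac{\operatorname{codim}\mathcal D_i}{\dim E_i}.$$

*Proof.* Fix the dimensions of the $\mathcal D_i$. On the product of the corresponding Grassmannians, $\dim\mathcal W$ is lower semicontinuous, so it is minimal on a nonempty closed subset. This subset is invariant under the connected solvable group $(\mathcal O^\times)^j\rtimes\mathbb C^\times$, which multiplies each $\mathcal D_i$ by a unit and rescales $z$.

By Borel's theorem [18, Theorem 10.4], a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point. It suffices to prove the bound at such a point. The units span $\mathcal O$, so each $\mathcal D_i$ is then a graded submodule:
$$\mathcal D_i=\bigoplus_{s=0}^{k-1}D_{i,s}z^s,\qquad D_{i,0}\subset\dots\subset D_{i,k-1}\subset E_i .$$

Let $\omega_i$ be the sum over $s<k$ of the orthogonal projections onto $D_{i,s}^\perp$. Then $\operatorname{Tr}\omega_i=\operatorname{codim}\mathcal D_i$, and $D_{i,s}$ is the spectral subspace $\{\omega_i\le s\}$. On the tensor product put $\omega=\sum_i\omega_i$, and let $Q_s$ project onto $\{\omega\le s\}$. The part of $\mathcal W$ of degree $s<k$ is $\mu(\operatorname{ran}Q_s)z^s$.

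Let $P$ project onto $(\ker\mu)^\perp$. Then $\dim\mu(\operatorname{ran}Q_s)=\operatorname{rank}(PQ_s)\ge\operatorname{Tr}(PQ_s)$. Therefore
$$\operatorname{codim}\mathcal W\le\sum_{s<k}\operatorname{Tr}P(1-Q_s)\le\operatorname{Tr}(P\omega).$$
The projection $P$ is invariant. By Schur's lemma, its partial trace onto $E_i$ is $\dim W/\dim E_i$ times the identity. This evaluates $\operatorname{Tr}(P\omega)$ and proves the claim. ∎

The second lemma is needed only for pure inputs.

**Lemma B.5.** *Let $u(y_1,\dots,y_p)$ be a polynomial of degree at most two in each variable, with coefficients in a finitely generated $\mathcal O$-module. If $u$ vanishes on an irreducible subvariety of $\mathcal O^p$ of codimension $\varphi$, then $z^{2\varphi}$ annihilates all its coefficients.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Write $u=u_0+u_1y_p+u_2y_p^2$. Project the subvariety by forgetting $y_p$. Its general fiber has some codimension $a$ in $\mathcal O$, and the closure $Z'$ of its image has codimension $\varphi-a$.

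If $a<k$, a general fiber has infinite image modulo $z^{a+1}$. It thus contains three points whose differences have order at most $a$ in $z$. Lift them to $\mathbb C[[z]]$. By Lagrange interpolation, $z^{2a}$ times the inverse of their Vandermonde matrix has entries in $\mathbb C[[z]]$. Hence each $z^{2a}u_i$ vanishes on $Z'$. The same holds trivially if $a=k$. Apply the induction hypothesis to the polynomials $z^{2a}u_i$. ∎

## Appendix C. Proof of main results

### C.1. The upper bound

Here the gates are Haar random. Implied constants may depend on everything except $\varepsilon$.

**Lemma C.1.** *Let $U'$ be the product of $2T_1-1$ consecutive layers, and let $W$ be the product of the first $T_1$ of them. Suppose that, with probability at least $p_0$, $W$ lies in a union of $M$ sets of diameter at most $\varepsilon$. Then*
$$\Pr(\|U'-\mathbb 1\|\le\varepsilon)\ge p_0^2/M .$$
*The same holds with $W\rho_0W^{-1}$ in the hypothesis and $\|U'\rho_0U'^{-1}-\rho_0\|$ in the conclusion.*

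*Proof.* Let $W'$ be an independent copy of $W$. In $W'^{-1}W$ the two middle layers merge into one Haar random layer, so this product has the law of $U'$. Make the $M$ sets disjoint. By Cauchy–Schwarz, the two copies fall into the same set with probability at least $p_0^2/M$. ∎

*Proof of (3).* If $T_0=T$, restrict every gate to an $\varepsilon$-ball around its true value, and (3) follows from (1). Otherwise let $2T_1-1$ be the largest odd number at most $T-T_0$. We apply Lemma C.1 to the layers following the first $T_0$.

Put $\delta=\varepsilon^{1/\ell}$. Require every gate of $W$ to have the form $ue^A$, where $u\in SU(q)\otimes SU(q)$ and $A\in V_b$ is anti-Hermitian with $\|A\|\le\delta$. This is a tubular neighborhood of a subgroup of real codimension $r^2$, so it has probability at least a constant times $\delta^{r^2}$. Two copies of $W$ contain at most $R+N$ gates. Hence $p_0^2\gtrsim\varepsilon^{r^2(R+N)/\ell}$.

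Move all one-site unitaries to the left. This preserves the spaces $V_b$ and the norms, and gives $W=ue^B$ with $u\in SU(q)^{\otimes N}$. Apply the Baker–Campbell–Hausdorff formula and Lemma B.2 with all weights equal to one. They give
$$B=\sum_{1\le j<\ell}B_j+O(\delta^\ell),\qquad B_j\in\mathfrak g_{\le j},\quad\|B_j\|=O(\delta^j).$$
The $\mathfrak g_S$-component of $B$ is therefore $O(\delta^{\min\{|m(S)|,\ell\}})$. The possible values of $W$ are covered by $O(\varepsilon^{-D})$ sets of diameter $\varepsilon$, where by (B2)
$$D=2rN+N\sum_{1\le j<\ell}a_j\Big(1-\frac j\ell\Big)\le2rN+\frac{Nr^2\Gamma^\ell}{\ell(\Gamma-1)^2}\le2rN+\frac{3N\Gamma^\ell}\ell .$$

At most $N(T_0+1)/2$ gates lie outside $U'$. Restrict each to an $\varepsilon$-ball around its true value, which adds $q^4-1$ per gate to the exponent. On the resulting event $\|\sigma(\theta)-\rho\|=O(\varepsilon)$. Adding the exponents and using $r^2+2r=q^4-1$ proves (3). ∎

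### C.2. The sharp lower bound

**Proposition C.2.** *For every input, every realizable $\rho$ and every $\ell\ge1$,*
$$2\lambda(\rho)\ge\frac{g_\ell-\kappa_\ell}{1+2\tau_\ell/(r^2(T-1))}.\tag{C1}$$

We first set up the proof. We may assume $g_\ell>\kappa_\ell$. Write
$$x_t(\theta)=(\theta_t\cdots\theta_1)\rho_0(\theta_t\cdots\theta_1)^{-1}.$$
Let $X^\circ$ consist of the points at which, for every $t$, the map $A\mapsto[A,x_t]$ on $\mathfrak g_{\le\ell}$ has kernel of dimension at most $\kappa_\ell$. This set is Zariski open and contains $\Theta$. Fix $k$ and $Z$ as in Proposition B.1, and let $c=\operatorname{codim}Z$.

Let $\Omega_t$ be the Zariski closure of $x_t(Z)$ in $\operatorname{End}(\mathcal H\otimes\mathcal H')\otimes\mathcal O$. It is irreducible. Put $h_t=\dim\Omega_t$, so that $h_0=h_T=0$.

Let $\mathbf K_t$ be the connected group of $t$-th layers with entries in $\mathcal O$, acting by conjugation. The sets $\mathbf K_t\Omega_{t-1}$ and $\mathbf K_t\Omega_t$ have the same closure $\Sigma_t$. Define
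$$\phi_t=\dim\Sigma_t-h_t\ge0,\qquad\beta_t=\dim\Sigma_t-h_{t-1}\ge0 .$$
Thus $\phi_t$ and $\beta_{t+1}$ measure how far $\Omega_t$ is from being invariant under its two neighboring layers.

**Lemma C.3.** *We have $\sum_t\phi_t=\sum_t\beta_t\le c$, and $h_t\le c$ for every $t$.*

*Proof.* Consider the dominant map $\mathbf K_t\times\Omega_t\to\Sigma_t$ given by $(g,y)\mapsto g^{-1}\cdot y$. Its fiber over $x$ is $\{g:g\cdot x\in\Omega_t\}$. On a dense open subset of $\Sigma_t$ this fiber has dimension $\dim\mathbf K_t-\phi_t$. The fiber dimension is constant on orbits, so we may take the subset to be $\mathbf K_t$-invariant. It then meets $\Omega_{t-1}$, because $\mathbf K_t\Omega_{t-1}$ is dense.

Let $Z_t$ be the closure of the projection of $Z$ to the first $t$ layers. The general fiber of $Z_t\to Z_{t-1}$ lies in one of the fibers just described. Hence
$$\dim Z_t-\dim Z_{t-1}\le\dim\mathbf K_t-\phi_t .$$
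Summing gives $\sum_t\phi_t\le c$. The remaining claims follow from $h_t=\sum_{j\le t}(\beta_j-\phi_j)$ and $h_T=0$. ∎

**Lemma C.4 (main inequality).** *For $1\le t\le T-1$,*
$$h_t\ge k(g_\ell-\kappa_\ell)-\frac{\tau_\ell}{r^2}(\phi_t+\beta_{t+1}).$$

*Proof.* Choose weights $1<v_{N-1}<\dots<v_1<1+1/(4N)$ that are linearly independent over $\mathbb Q$. Since $|m(S)|\le2N$, we have $F_{j+1/2}=\mathfrak g_{\le j}$ for integers $j$. Also $F_{v(S)}/F_{<v(S)}=\mathfrak g_S$ for $|S|\ge2$.

At a smooth point $x\in\Omega_t$, define the complex vector space
$$\mathcal L(x)=\{A\in\mathfrak g\otimes\mathcal O:[A,x]\in T_x\Omega_t\}.$$
Near a general point, each of the finitely many spaces $\mathcal L(x)\cap(F_a\otimes\mathcal O)$ has constant dimension, so it forms a vector bundle. Fix such an $x$. Let $\mathcal L_S\subset\mathfrak g_S\otimes\mathcal O$ be the space of leading terms of elements of $\mathcal L(x)\cap(F_{v(S)}\otimes\mathcal O)$. Let $d_b$ be the codimension of $\mathcal L_{\{b,b+1\}}$ in $V_b\otimes\mathcal O$.

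*Step 1: the interactions.* The differential of $\mathbf K_t\times\Omega_t\to\Sigma_t$ has rank at most $\dim\Sigma_t$. Hence the image of the Lie algebra of $\mathbf K_t$ in the normal space of $\Omega_t$ at $x$ has dimension at most $\phi_t$. The corresponding bound for $\mathbf K_{t+1}$ is $\beta_{t+1}$. These two Lie algebras span $\mathfrak g_{\le1}\otimes\mathcal O$. So $\mathcal L(x)$ meets this space in codimension at most $\phi_t+\beta_{t+1}$. Passing to leading terms gives
$$\sum_bd_b\le\phi_t+\beta_{t+1}.\tag{C2}$$

*Step 2: commutators.* Let $A$ and $B$ be local holomorphic sections of $\mathcal L$ with values in $F_a\otimes\mathcal O$ and $F_{a'}\otimes\mathcal O$, where $a,a'>0$. The vector fields $\xi_A(x)=[A(x),x]$ and $\xi_B$ are tangent to $\Omega_t$. Their Lie bracket is also tangent, and it equals $\xi_C$ with
$$C=\xi_A(B)-\xi_B(A)-[A,B].$$
Here $\xi_A(B)$ denotes a directional derivative. The two derivative terms lie in $F_{a'}\otimes\mathcal O$ and $F_a\otimes\mathcal O$, so their weights are strictly less than $a+a'$. Thus $C$ is a section of $\mathcal L$ that agrees with $-[A,B]$ modulo $F_{<a+a'}\otimes\mathcal O$.

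Every element of $\mathcal L_{\{b,b+1\}}$ is the leading term of a local section. Iterating along the commutator of Lemma B.2 shows that $\mathcal L_S$ contains every value of $\mu_S$ on arguments from the spaces $\mathcal L_{\{b,b+1\}}$. Lemma B.4 now gives
$$\dim\mathcal L_S\ge r^{|S|}\Big(k-\frac1{r^2}\sum_bm_b(S)\,d_b\Big).$$
Sum over $1\le|m(S)|\le\ell$ and use (C2) to obtain
$$\dim\big(\mathcal L(x)\cap(\mathfrak g_{\le\ell}\otimes\mathcal O)\big)\ge kg_\ell-\frac{\tau_\ell}{r^2}(\phi_t+\beta_{t+1}).$$

*Step 3: the stabilizer.* The map $A\mapsto[A,x]$ sends this intersection into $T_x\Omega_t$. The lowest nonzero $z$-coefficient of an element of its kernel commutes with $x\bmod z$. Since $x$ is general, it comes from a point of $Z$ that reduces into $X^\circ$. Each of the $k$ possible orders therefore contributes at most $\kappa_\ell$ to the dimension of the kernel. Subtracting $k\kappa_\ell$ proves the lemma. ∎

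*Proof of Proposition C.2.* Average Lemma C.4 over $t=1,\dots,T-1$ and apply Lemma C.3:
$$c\ge k(g_\ell-\kappa_\ell)-\frac{2\tau_\ell\,c}{r^2(T-1)}.$$
Solve for $c/k$ and apply Proposition B.1. ∎

*Proof of (2).* Inserting Lemma B.3 into (C1) gives
$$2\lambda(\rho)\ge\Big(1-\frac{q^{\ell+1}}{A_\ell}\Big)\frac{r^2(T-1)(N-\ell)}{2\ell+r^2(T-1)/A_\ell}.$$
Now apply (B2). This completes the proof of Theorem III.2. ∎

### C.3. Pure inputs

**Proposition C.5.** *Suppose that Assumption P holds, and let $\ell=\min\{N,\lceil\log_qT\rceil+1\}$. For every realizable $\rho$,*
$$2\lambda(\rho)\ge\frac N{3\ell}\Big(\frac1{q^\ell-1}+\frac{12}T\Big)^{-1}.\tag{C3}$$

*Proof.* We use Proposition B.1 with $X^\circ=X$. Fix an irreducible closed $Z\subset Y(\mathcal O)$ of codimension $c$, and a general point of $Z$.

*Step 1: reordering the circuit.* Let $f(b)$ be the distance from $b$ to $2\ell\mathbb Z$. Assign the gate on bond $b$ in layer $t$ to the *slab* with index $(t-f(b))/2$. This index never decreases along a wire, so the circuit can be applied slab by slab.

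In each slab, the gates on bonds $2\ell i+1,\dots,2\ell i+\ell-1$ form a staircase on a block of $\ell$ sites. We may apply the gates with $f(b)=0$ first, then these staircases one at a time, and then the rest of the slab. There are $L\ge N/(3\ell)$ disjoint blocks that fit in the chain. There are $J\ge(T-\ell+2)/2\ge T/4$ slabs containing all $L$ staircases. Number the staircases in these slabs by $\alpha$, in circuit order.

Let $W_\alpha$ be the product of all gates preceding staircase $\alpha$, and let $S_\alpha$ be the product of its own gates. Fix a nonzero traceless operator $H_\alpha$ on the last site of its block. Conjugating backwards one gate at a time, and using irreducibility of the adjoint representation of $SL(q^2)$, shows that the operators $S^{-1}H_\alpha S$ span all traceless operators on the block as $S$ runs over staircases.

In the module $(\mathcal H/\mathbb C\psi_0)\otimes\mathcal O$, define
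$$u_\alpha(S)=W_\alpha^{-1}S^{-1}H_\alpha SW_\alpha\psi_0,\qquad\mathcal M_\alpha=\sum_{\alpha'\le\alpha}\mathcal O\,u_{\alpha'}(S_{\alpha'}).$$
Let $\mathcal E_\alpha$ be generated by all the $u_\alpha(S)$. Equivalently, it is generated by the vectors $W_\alpha^{-1}BW_\alpha\psi_0$ with $B$ traceless on the block.

*Step 2: the rank.* Let $\mathcal M$ be the last of the modules $\mathcal M_\alpha$, and put $B_\alpha=(S_\alpha W_\alpha)^{-1}H_\alpha S_\alpha W_\alpha$. Varying the last gate of each staircase shows that the image of the differential of $\sigma$ on $X(\mathcal O)$ contains the $\mathcal O$-span of the matrices $U[B_\alpha,\rho_0]U^{-1}$. Moreover, $[B,\rho_0]\psi_0\equiv(1-\eta)B\psi_0$ modulo $\psi_0$. The differential therefore has rank at least $\dim\mathcal M$. Since $\sigma$ is constant on $Z$,
$$\dim\mathcal M\le c .$$

*Step 3: one staircase.* Put $i_\alpha=\dim\mathcal M_\alpha/\mathcal M_{\alpha-1}$, with $\mathcal M_0=0$. Project $Z$ to the gates up to the end of staircase $\alpha$ and take the closure. Let $\varphi_\alpha$ be the codimension, in the gate space of that staircase, of the general fiber over the preceding gates. Codimensions of successive general fibers add up to $c$, so $\sum_\alpha\varphi_\alpha\le c$.

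The dimensions of the $\mathcal M_\alpha$ are locally constant at our general point. Hence $z^{i_\alpha}u_\alpha(S)$ vanishes modulo $\mathcal M_{\alpha-1}$ on the fiber near that point.

Choose a basis $(N_j)$ of $\mathfrak{sl}(q^2)$ with $N_j^2=0$. Parametrize each gate of the staircase as its given value times $\prod_j(1+y_jN_j)$, with $y_j\in\mathcal O$. This is a local biholomorphism at $y=0$, and $u_\alpha$ has degree at most two in each coordinate. Lemma B.5 and the Zariski density of the chart give
$$z^{e_\alpha}\mathcal E_\alpha\subset\mathcal M,\qquad e_\alpha:=i_\alpha+2\varphi_\alpha .$$
Since $\sum_\alpha e_\alpha\le3c$, some slab has $\sum e_\alpha\le3c/J$.

*Step 4: independence within that slab.* Let $W$ be the product of the gates preceding its first staircase. The blocks are disjoint, so we may replace $W_\alpha$ by $W$ in the description of each $\mathcal E_\alpha$. Let $\psi\ne0$ be the reduction of $W\psi_0$ modulo $z$.

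Choose a unit vector $\chi$ maximizing $|\langle\chi,\psi\rangle|$ among products over the blocks and their complement. Complete its factor $\chi_\alpha$ on block $\alpha$ to an orthonormal basis by vectors $\chi_{\alpha,a}$, $1\le a<q^\ell$. Let $\chi^{\alpha,a}$ be $\chi$ with that factor replaced by $\chi_{\alpha,a}$, and put $B_{\alpha,a}=\chi_{\alpha,a}\chi_\alpha^\dagger$. Maximality gives $\langle\chi^{\alpha,a},\psi\rangle=0$, while
$$\langle\chi^{\alpha',a'},B_{\alpha,a}\psi\rangle=\delta_{\alpha\alpha'}\delta_{aa'}\langle\chi,\psi\rangle .$$
Thus the vectors $B_{\alpha,a}\psi$ are linearly independent modulo $\psi$. The elements $W^{-1}B_{\alpha,a}W\psi_0\in\mathcal E_\alpha$ therefore form a basis of a free $\mathcal O$-module. It follows that
$$c\ge\dim\mathcal M\ge(q^\ell-1)\sum_{\alpha\text{ in the slab}}(k-e_\alpha)\ge(q^\ell-1)(kL-3c/J).$$
Solving for $c/k$ proves (C3). ∎

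### C.4. Completion of the proofs

*Proof of Theorem III.1.* Take $\ell=\lceil\log_\Gamma T\rceil+1$ in (2). Then $\ell=o(N)$ and $T\Gamma^{1-\ell}\le1$. Since $q/r\le2/3$ and $R\sim NT/2$,
$$2\lambda(\rho)\ge(1-o(1))\,r^2R/\log_\Gamma T .$$
Take $\ell=\lceil\log_\Gamma(T/\log T)\rceil$ in (3). Then $\ell\sim\log_\Gamma T$ and $N\Gamma^\ell=o(R)$. If $T_0=o(T/\log T)$, the last term of (3) is $o(R/\log T)$. This gives the matching upper bound. ∎

*Proof of Theorem III.3.* Constants now depend only on $q$. Taking $\ell=\lceil\log_\Gamma T\rceil$ in (3) gives $\lambda(\rho_0)\le CNT/\log T$.

The unitary orbit of $\rho_0$ is a compact manifold of real dimension at most $2d$. Apply the state version of Lemma C.1 to a cover of the whole orbit, keeping the last layer $\varepsilon$-close to the identity if $T$ is even. This gives $2\lambda(\rho_0)\le2d+q^4N\le Cd$.

For the lower bound under Assumption G, let $\ell=\lceil\log_\Gamma T\rceil+1$. If $\ell\le N/2$, then (2) gives $\lambda(\rho)\ge cNT/\log T$. Otherwise $N\le C\log T$, and we use (C1) with $2N$ in place of $\ell$. In that case
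$$g_{2N}=q^{2N}-1-rN,\qquad\kappa_{2N}\le q^N-1,\qquad\tau_{2N}\le2q^{2N}.$$
Since $N\ge3$, we have $g_{2N}-\kappa_{2N}\ge q^{2N}/2$. Hence $\lambda(\rho)\ge c\min\{d,T\}$, which suffices because $NT/\log T\le CT$.

Under Assumption P, use (C3). If $\ell=\lceil\log_qT\rceil+1$, then $q^\ell-1\ge T$, and so $\lambda(\rho)\ge cNT/\log T$. Otherwise $\ell=N\le C\log T$, and (C3) gives $\lambda(\rho)\ge c\min\{d,T\}$, which again suffices. ∎
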